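# A sharp NP-hardness threshold for entropy-like proximal steps on quasi-convex functions of a quadratic form

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of one step of the entropy-like proximal algorithms of Pan and Chen on their own test functions, $f(x)=h(\frac12x^TMx)$ with $0\prec M\preceq LI$. We fix a real-analytic increasing function $h$ and a $C^3$ kernel from their class $\Phi_1$, both with efficiently computable derivatives. Let $\lambda$ be the proximal parameter, $\nu\ge0$ the weight of the quadratic part of the kernel, and $\omega$ the weak convexity modulus of $r\mapsto h(r^2/2)$. If $\omega L\le\lambda\nu$, every proximal subproblem is strictly convex. If $\omega L>\lambda\nu$, by however small a fixed margin, then finding a point within a certain constant distance of the next iterate is NP-hard under Turing reductions, and the subproblem in $\mathbb R^n$ can have $2^{\lfloor n/2\rfloor-2}$ local minimizers. These are worst-case statements over $M$ and the current iterate. They apply to three of the four test families of Pan and Chen, and the fourth family is convex.

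**Keywords** Proximal-like method · Entropy-like distance · Quasi-convex programming · NP-hardness

## 1 Introduction

Entropy-like proximal algorithms minimize a function $f$ over the non-negative orthant by the scheme
$$x^0>0,\qquad x^{k+1}\in\operatorname*{argmin}_{x\ge0}\{f(x)+\lambda_kd_\phi(x,x^k)\},\tag{1}$$
where
$$d_\phi(x,y)=\sum_{i}y_i^2\phi(x_i/y_i),\qquad \phi(t)=\mu\varphi(t)+\frac\nu2(t-1)^2 .$$
Auslender, Teboulle and Ben-Tiba [1] analyzed this scheme for convex $f$. Pan and Chen [9] extended it to quasi-convex $f$ in two versions: the interior proximal method (IPM), with $\nu=0$, and its regularized form (RIPM), with $\nu\ge\mu\varphi''(1)$.

The analysis in [9] takes $x^{k+1}$ to be a global minimizer of a possibly nonconvex function. In support of this, [9, Sect. 3] argues that the proximal term convexifies the subproblem when $\nu>0$ and $\lambda_k$ is large. It also suggests, from experiments, that much of this effect survives for very small $\lambda_k$. The experiments use functions $f(x)=h(\frac12x^TMx)$ with $h$ increasing and $M\succeq0$. The paper ends by asking which kernels perform best.

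We determine how far the convexifying effect reaches on these test functions. Writing $y$ for the current iterate, the subproblem is
$$\mathcal F^*=\min_{x\ge0}\mathcal F(x),\qquad \mathcal F(x)=h\big(\tfrac12x^TMx\big)+\lambda d_\phi(x,y).\tag{2}$$
We fix $h$, $\phi$, $\lambda$ and a bound $L$. The input is a rational matrix $0\prec M\preceq LI$ and a rational vector $y>0$. Put
$$H(r)=h(r^2/2),\qquad \omega=\max\{0,\ \sup_r(-H''(r))\}\in[0,+\infty].$$
Suppose that $h$ is analytic and increasing, that $\varphi\in\Phi_1$ is $C^3$, and that their derivatives are efficiently computable (assumptions (A1)–(A3) below). We prove the following dichotomy.

- If $\omega L\le\lambda\nu$, then (2) is always strictly convex.
- If $\omega L>\lambda\nu$, then it is NP-hard, under Turing reductions, to find a point within a constant distance $a_0>0$ of the solution set of (2). Moreover, (2) can have $2^{\lfloor n/2\rfloor-2}$ local minimizers.

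Thus there is no intermediate regime, and the threshold is the same for all these kernels $\varphi$. Yet the underlying problem is trivial, since its unique solution is $x=0$.

The closest earlier results concern objectives with very little nonconvexity. Pardalos and Vavasis [10] proved that quadratic programming with one negative eigenvalue is NP-hard, and this was recently extended to the simplex [14]. Matsui [8] treated products of two linear functions, and Freund and Jarre [3] treated sums of ratios. The idea of hiding many binary choices along one concave direction comes from [8, 10]. The repeated folding in Lemma 4.3 is a familiar way to create exponentially many linear pieces [12]; see [4, 7] for exponentially long regularization paths. Approximation algorithms for few negative eigenvalues are given in [2, 13], and the survey [5] collects properties of proximity operators of strongly quasi-convex functions.

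These hardness results do not cover (2), where the feasible set is the orthant, the nonlinearity is fixed, and the norm of $M$ may be confined to any neighborhood of the convex range. We are not aware of an earlier result that locates the onset of hardness of a proximal step exactly. Our construction also turns an exponentially small gap in value into a constant displacement of the minimizer.

Section 2 states the assumptions and some facts about kernels. Section 3 constructs a model problem in three variables. In Sect. 4 we attach a Boolean formula to this model and prove the main results. Section 5 applies them to the test problems of [9].

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $t_\pm=\max\{\pm t,0\}$, and $\kappa=\lambda\nu$. A *constant* depends only on $h,\phi,\lambda,L$, and never on the dimension. The letter $C\ge1$ denotes a constant that may grow from line to line.

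## 2 Basic concepts

We first recall the class of kernels from [9].

**Definition 2.1** The class $\Phi_1$ consists of the closed proper strictly convex functions $\varphi$ with $(0,\infty)\subseteq\operatorname{dom}\varphi\subseteq[0,\infty)$ that are $C^2$ on $(0,\infty)$ and satisfy $\varphi(1)=\varphi'(1)=0<\varphi''(1)$ and
$$\varphi''(1)(1-1/t)\le\varphi'(t)\le\varphi''(1)\ln t\qquad\forall t>0.$$

We make the following assumptions.

- **(A1)** $h$ is real analytic on an open interval containing $[0,\infty)$, and strictly increasing on $[0,\infty)$.
- **(A2)** $\varphi\in\Phi_1$ is $C^3$ on $(0,\infty)$. The numbers $\lambda,\mu,L>0$ and $\nu\ge0$ are rational.
- **(A3)** For each fixed rational $t>0$, the numbers $h'(t)$, $h''(t)$, $\varphi'(t)$, $\varphi''(t)$ can be computed to $j$ binary digits in time polynomial in $j$.

They hold for every function $h$ tested in [9] and every kernel named there, namely $t\ln t-t+1$, $-\ln t+t-1$, $(\sqrt t-1)^2$ and $(t-1)\ln t$.

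**Lemma 2.2** *Under* (A2), *the following hold.*

(a) *$\phi\ge0$ has bounded level sets, and $|t-1|\le C\sqrt{\phi(t)}$ whenever $\phi(t)\le1$.*

(b) *For $\iota>0$ and $t\ge0$,*
$$\lambda\iota^2\phi(t/\iota)\ge\tfrac\kappa2t^2-\kappa\iota t,\qquad \lambda\iota^2\phi(1+t/\iota)\le\tfrac\kappa2t^2+C\sqrt\iota\,t^{3/2}.$$

(c) *If $\nu=0$, then for each $\eta>0$ there is a rational $t>1$ with $0<t\phi''(t)<\eta\phi'(t)$ and $\phi'(t)<\eta t$.*

*Proof* (a) This follows from strict convexity and $\phi(1)=\phi'(1)=0<\phi''(1)$.

(b) The first inequality uses only $\varphi\ge0$. For the second, integrate $\varphi'(1+\tau)\le\varphi''(1)\ln(1+\tau)\le\varphi''(1)\sqrt\tau$.

(c) If $t\phi''(t)\ge\eta\phi'(t)$ for all large $t$, then $\phi'$ grows at least like $t^\eta$, contrary to Definition 2.1. So $t\phi''<\eta\phi'$ on an unbounded open set. By strict convexity, $\phi''>0$ on a dense open set. Finally, $\phi'(t)<\eta t$ for all large $t$. □

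Since $f\ge h(0)$, Lemma 2.2 (a) shows that the lower semicontinuous function $\mathcal F$ has compact level sets. Hence (2) has a solution.

We reduce from 3SAT. The exponential time hypothesis (ETH) is used only in the following form, which follows from the sparsification lemma [6]: for some $\chi_0>0$, no deterministic algorithm decides 3SAT with $m$ variables and $m'$ clauses in time $O(2^{\chi_0(m+m')})$.

## 3 A model problem and its properties

In Sect. 3, and in Sect. 4 up to Lemma 4.3, we assume (A1)–(A3) and $\omega L>\kappa$. We first find a point where a concave parabola supports $H$ globally with contact of second order.

**Lemma 3.1** *If $0<c'<\omega$, then there is $r_0>0$ such that $c:=-H''(r_0)>c'$ and*
$$\Psi(t):=H(r_0+t)-H(r_0)-H'(r_0)t+\tfrac c2t^2>0\qquad\forall t\ne0.$$

*Proof* The function $K_1(r)=H(r)+\frac{c'}2r^2$ is superlinear, and $K_1''(\bar r)<0$ for some $\bar r$. A supporting line of its convex envelope at $\bar r$ therefore touches $K_1$ at two points $r_1<\bar r<r_2$.

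Let $r_0$ maximize $-H''$ on $[r_1,r_2]$, with maximum $c>c'$, and put $K(r)=H(r)+\frac c2r^2$. The analytic function $K''$ is non-negative on $[r_1,r_2]$, and it is not identically zero because $H''(0)=h'(0)\ge0$. So $K$ is strictly convex on $[r_1,r_2]$.

Since $K=K_1+\frac{c-c'}2r^2$, the tangents of $K$ at $r_1$ and $r_2$ lie strictly below $K$ outside $[r_1,r_2]$. It follows that the tangent at $r_0$ lies strictly below $K$ except at $r_0$, which is the stated inequality. Finally, $r_0\ne0$, and we may take $r_0>0$ because $H$ is even. □

We now define the model. Its parameters are $r_0>0$ with $c=-H''(r_0)>0$, a number $\alpha\ne0$, a number $\beta\in(0,1]$ and, if $\kappa=0$, a number $t_*>1$. Put
$$t_0=r_0^2/2,\qquad s=h'(t_0),\qquad \rho=\kappa+sL/2 .$$
Since $H'\ge0$ on $(0,\infty)$ and $H''(r_0)<0$, we have $H'(r_0)=r_0s>0$. Also $h''(t_0)=-(c+s)/r_0^2<0$.

We describe a variable $x_1\ge0$ by a coordinate $\xi$, through $x_1=\xi_0+\operatorname{sgn}(\alpha)\xi$. The point $\xi_0$ and a cost $p(\xi)$ are defined by
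$$\begin{aligned}
&\kappa>0:&&\xi_0=|\alpha|r_0s/\kappa,&&p(\xi)=\tfrac\kappa2x_1^2;\\
&\kappa=0:&&\xi_0=t_*y_1,\quad y_1=\frac{|\alpha|r_0s}{\lambda\phi'(t_*)},&&p(\xi)=\lambda y_1^2\phi(x_1/y_1),
\end{aligned}$$
with $p=+\infty$ when $x_1<0$. In both cases $p\ge0$ is closed and convex, and $p'(0)=\alpha r_0s$. The number $p''(0)$ equals $\kappa$ or $\lambda\phi''(t_*)$, so it does not depend on $\alpha$. Setting $\gamma=c\alpha^2-p''(0)$ and $G^*=h(t_0)+p(0)$, we get
$$\psi(\xi):=H(r_0-\alpha\xi)+p(\xi)=G^*-\tfrac\gamma2\xi^2+O(|\xi|^3).\tag{3}$$

For $\theta\in[0,\beta]$ and $\zeta=(\xi,u,v)\in\mathbb R\times\mathbb R^2_+$, define
$$\begin{aligned}
S_\theta&=(u+\theta\xi)^2+(v-\beta\xi)^2,&
w_\theta&=\tfrac1{2s}\big[\rho S_\theta+\gamma\xi^2-\kappa(u^2+v^2)\big],\\
q_\theta&=\tfrac12(r_0-\alpha\xi)^2+w_\theta,&
G_\theta&=h(q_\theta)+p(\xi)+\tfrac\kappa2(u^2+v^2).
\end{aligned}$$
Our parameters will make $w_\theta\ge0$. The mean value theorem then gives
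$$G_\theta=\psi(\xi)+\tfrac\gamma2\xi^2+\tfrac\rho2S_\theta+(\bar s-s)w_\theta,\tag{4}$$
where $\bar s$ is the value of $h'$ at a point between $q_\theta-w_\theta$ and $q_\theta$.

Thus $G_\theta-G^*$ equals $\frac\rho2S_\theta$ to second order. For $\theta>0$, the form $S_\theta$ vanishes along a line that meets the feasible set only at the origin. The next lemma shows that the origin is the global minimizer when $\theta=\beta$, but loses to a second well when $\theta$ is small.

**Lemma 3.2** *The parameters can be chosen with $r_0,\beta$ rational, with $\alpha$ rational if $\kappa>0$, with $t_*,y_1$ rational if $\kappa=0$, and with the following properties.*

(a) *For $\theta\in[0,\beta]$, the form $w_\theta$ is positive definite and $\nabla^2q_\theta\prec LI$.*

(b) *If $\zeta\ne0$, and $\theta=\beta$ or $\xi\le0$, then $G_\theta(\zeta)>G^*$.*

(c) *If $\kappa=0$, then $\sup h>G^*$.*

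(d) *There are a rational $\theta_0\in(0,\beta)$ and a point $\zeta^-$ with $\xi^->0$ and $G_{\theta_0}(\zeta^-)<G^*$.*

*Proof* Completing squares shows that $w_\theta$ is positive definite if $\gamma>2\rho\kappa\beta^2/(\rho-\kappa)$. Also,
$$\nabla^2q_\theta=\operatorname{diag}(\alpha^2,L/2,L/2)+O(\beta+|\gamma|).\tag{5}$$
Let $\mathcal K$ be the closed set of pairs $(\theta,\zeta)$ with $\theta=\beta$ or $\xi\le0$. On $\mathcal K$,
$$3S_\theta\ge\beta^2\xi^2+u^2+v^2.\tag{6}$$
Indeed, for $\xi\le0$ we have $(v-\beta\xi)^2\ge v^2+\beta^2\xi^2$ and $u^2\le2(u+\theta\xi)^2+2\beta^2\xi^2$. The case $\theta=\beta$, $\xi\ge0$ is symmetric.

We first obtain (a)–(c) for an open interval of values of $|\alpha|$ and both signs of $\alpha$.

*Case (1): $\kappa>0$.* In this case we may drop the restriction $x_1\ge0$ and treat $p$ as a quadratic on $\mathbb R$. Take $r_0$ from Lemma 3.1 with $c'=\kappa/L$. For small rational $\beta$, choose $|\alpha|$ so that $\gamma=3\rho\kappa\beta^2/(\rho-\kappa)$. Then $\alpha^2=(\kappa+\gamma)/c\to\kappa/c<L$ as $\beta\to0$, so (a) holds for small $\beta$.

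We have $\psi(\xi)+\frac\gamma2\xi^2=G^*+\Psi(-\alpha\xi)$. Moreover, $w_\theta\le C(\beta^2\xi^2+u^2+v^2)$, and $|\bar s-s|\le C\|\zeta\|$ near the origin, with $C$ independent of $\beta$. By (4) and (6), there is a radius $R_0>0$, independent of $\beta$, such that $G_\theta-G^*\ge\frac\rho4S_\theta$ on $\mathcal K\cap\{\|\zeta\|\le R_0\}$.

For $\|\zeta\|\ge R_0$, the inequality $w_\theta\ge0$ gives
$$G_\theta-G^*\ge\psi(\xi)-G^*+\tfrac\kappa2(u^2+v^2)=\Psi(-\alpha\xi)-\tfrac\gamma2\xi^2+\tfrac\kappa2(u^2+v^2).$$
Since $\psi\ge h(0)+p$, this lower bound is coercive uniformly for small $\beta$. As $\beta\to0$, it converges locally uniformly to a continuous function that is positive off the origin. So (b) holds for small $\beta$.

Fix such a $\beta$. Properties (a) and (b) persist under small changes of $(r_0,\alpha)$. For (b) near the origin, this follows from (6) and the uniform expansion $G_\theta=G^*+\frac\rho2S_\theta+O(\|\zeta\|^3)$. Elsewhere it follows from continuity and uniform coercivity. We may therefore take $r_0$ rational and let $|\alpha|$ range over an open interval.

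*Case (2): $\kappa=0$.* Take any rational $r_0>0$ with $c>0$, and fix a small rational $\beta$. For small $\eta>0$, let $t_*$ be given by Lemma 2.2 (c), and let $|\alpha|$ range over the nonempty interval
$$\lambda\phi''(t_*)<c\alpha^2<\lambda\eta\,\phi'(t_*)/t_* .$$
Then $0<\gamma<c\alpha^2<\lambda\eta^2$, so (a) holds when $\beta$ and $\eta$ are small. Furthermore,
$$p(0)\le\lambda y_1^2t_*\phi'(t_*)<\eta r_0^2s^2/c .$$

By (6), on $\mathcal K$ we have $q_\theta\ge t_0-r_0\alpha\xi+c_1\|\zeta\|^2$, where $c_1>0$ does not depend on $\eta$. By convexity, $p(\xi)\ge p(0)+r_0s\alpha\xi$. Expanding $h$ at $t_0$ gives
$$G_\theta-G^*\ge\big[sc_1-C(\alpha^2+R_0^2)\big]\|\zeta\|^2\qquad\text{on }\mathcal K\cap\{\|\zeta\|\le R_0\}.$$
Fix $R_0$ small. Then the bracket is positive for small $\eta$.

On $\mathcal K\cap\{\|\zeta\|\ge R_0\}$, for small $\eta$, we have $q_\theta\ge t_0+c_1R_0^2/2$. Hence
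$$G_\theta\ge h(t_0+c_1R_0^2/2)>h(t_0)+p(0).$$
This proves (b) and (c).

It remains to obtain (d). Take $\theta=0$ and $\zeta=(\xi,0,\beta\xi)$ with $\xi>0$, so that $S_0=0$. Since $\bar s-s=-h''(t_0)r_0\alpha\xi+O(\xi^2)$, identity (4) gives $G_0(\zeta)=G^*+T\xi^3+o(\xi^3)$, where
$$T=\frac{p'''(0)-\alpha^3H'''(r_0)}6-\frac{r_0h''(t_0)}{2s}\,\alpha\,\big[c\alpha^2-p''(0)-\kappa\beta^2\big].$$
The number $p'''(0)$ is a fixed multiple of $1/\alpha$, possibly zero. So $T$ is a linear combination of $\alpha^{-1}$, $\alpha$ and $\alpha^3$. The coefficient of $\alpha$ is nonzero, because $h''(t_0)<0<p''(0)$.

Choose $|\alpha|$ in the interval above so that $T\ne0$ and the rationality requirement holds. Then choose the sign of $\alpha$ so that $T<0$. Now $G_0(\zeta^-)<G^*$ for some $\zeta^-$ with $\xi^->0$, and (d) follows by continuity in $\theta$. □

These parameters are fixed from now on. By (A3), the numbers $s,\rho,\alpha,\gamma,\xi_0$ can be computed to $j$ digits in time polynomial in $j$.

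## 4 Complexity of the interior proximal step

We now perturb the model by adding variables $z\in\mathbb R_+^{n-4}$. Let $b,\delta\in(0,1]$ be rational. A quadratic polynomial $E(u,z)$ is called *admissible* if
$$E=\|z\|^2+E_2+E_1+E_0,$$
where $E_2$ is a quadratic form, $E_1$ is linear, $E_0$ is a number, and
$$|E_2(u,z)|\le b\|(u,z)\|^2,\qquad |E_1(u,z)|\le\delta\|(u,z)\|,\qquad 0\le E_0\le\delta^2 .$$
Put $X=(\xi,u,v,z)$, $\ell(z)=\frac bn\sum_iz_i$ and $A=4\beta/\theta_0$. For admissible $E$ and $\theta\in[\theta_0,\beta]$, define
$$\begin{aligned}
\mathcal E(X)&=(u+\ell(z)+\theta\xi)^2+(v-\beta\xi-A\delta)^2+E(u,z),\\
q(X)&=\tfrac12(r_0-\alpha\xi)^2+\tfrac1{2s}\big[\rho\,\mathcal E(X)+\gamma\xi^2-\kappa(u^2+v^2+\|z\|^2)\big],\\
F(X)&=h(q(X))+p(\xi)+\tfrac\kappa2(u^2+v^2+\|z\|^2).
\end{aligned}$$
Let $q^\circ=q_\theta+\frac L4\|z\|^2$, and let $F^\circ$ be $F$ with $q$ replaced by $q^\circ$. The difference
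$$\mathcal E-S_\theta-\|z\|^2=\tfrac{2s}{\rho}(q-q^\circ)\tag{7}$$
has quadratic, linear and constant parts of norms at most $Cb$, $C\delta$ and $C\delta^2$, respectively.

To obtain an instance of (2), write $\bar x=(x_1,u,v,z)$ and $q=\frac12(1,\bar x)^TQ(1,\bar x)$ with $Q$ symmetric. Put $\iota=\delta^8$, and let $\tilde Q$ be a symmetric rational matrix with $\|\tilde Q-Q\|\le\iota$. Set
$$M=D\tilde QD,\qquad D=\operatorname{diag}(\iota,1,\dots,1),\qquad y=(1/\iota,\ y_1,\ \iota,\dots,\iota),\tag{8}$$
where $y_1=\iota$ if $\kappa>0$. A point $x=(x_0,\bar x)\in\mathbb R^n_+$ determines a point $X$. The extra coordinate $x_0$ supplies the linear and constant terms of $q$.

**Lemma 4.1** *There are constants $c_0>0$, $R\ge\max\{1,\|\zeta^-\|\}$ and $C$ such that the following hold whenever $b\le1/C$ and $\delta\le1/(Cn)$. Here $B=\{X:\|X\|\le R,\ u,v,z\ge0\}$.*

(a) *$0\prec M\preceq LI$ and $f(y)\le C$.*

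(b) *If $\mathcal F(x)\le G^*+c_0$, then $X\in B$, $\|x-y\|\le C$ and $F(X)\le\mathcal F(x)+\delta^3$.*

(c) *For each $X\in B$ there is $x\ge0$ with $\mathcal F(x)\le F(X)+\delta^3$, whose $z$-part is $z+(\iota,\dots,\iota)$.*

*Proof* (a) The homogenization of $q^\circ$, evaluated at $(\tau,\bar x)$, is
$$\tfrac12(r_0\tau-\alpha\xi)^2+w_\theta(\xi,u,v)+\tfrac L4\|z\|^2,\qquad \xi=\operatorname{sgn}(\alpha)(x_1-\xi_0\tau).$$
Its matrix is the direct sum of $\frac L2I$ and a positive definite $4\times4$ matrix that depends continuously on $\theta$. By Lemma 3.2 (a) and (7), there is a constant $c_2>0$ such that, for small $b$ and $\delta$, both $Q$ and $\tilde Q$ lie between $c_2I$ and $CI$, and their $\bar x$-blocks are at most $(L-c_2)I$. The first row and column of $M$ have norm at most $C\iota$. Also $\|Dy\|\le C$. This proves (a).

(b) Choose $c_0>0$, with $G^*+c_0<\sup h$ if $\kappa=0$, and put $\tau=\iota x_0$. If $\kappa>0$, then $\frac\kappa2\|x-y\|^2\le G^*+c_0-h(0)$. If $\kappa=0$, then $\frac12x^TMx\ge\frac{c_2}2\|(\tau,\bar x)\|^2$ is bounded by a constant. In both cases $\|X\|\le R$ for a constant $R$.

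Next, $\lambda\iota^{-2}\phi(\tau)\le G^*+c_0-h(0)$. Lemma 2.2 (a) gives $|\tau-1|\le C\iota$, that is, $|x_0-y_0|\le C$. Consequently $|f(x)-h(q(X))|\le C\iota$. Apply the first inequality of Lemma 2.2 (b) to each coordinate with $y_i=\iota$. This gives $F(X)\le\mathcal F(x)+Cn\iota\le\mathcal F(x)+\delta^3$.

(c) Take $x_0=1/\iota$, and increase by $\iota$ each coordinate of $\bar x$ with $y_i=\iota$. By the second inequality of Lemma 2.2 (b), $\mathcal F(x)\le F(X)+Cn\sqrt\iota\le F(X)+\delta^3$. (If $F(X)=+\infty$, there is nothing to prove.) □

The next lemma shows that $F$ has two wells. The depth of the first is governed by the minimum of $E$. The depth of the second depends on $E$ only through $E_0$.

**Lemma 4.2** *There are constants $a>0$ and $C$, and a rational constant $b>0$ small enough for Lemma 4.1, such that the following hold for $\delta\le1/(Cn)$. Here*
$$\Gamma(\theta)=\min\{F(X):X\in B,\ \xi\ge a\}.$$

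(a) *If $X\in B$ and $F(X)\le G^*+\rho\delta^2$, then either $\xi\ge a$, or $\|X\|\le C\delta$ and $F(X)\ge G^*+\frac\rho2E(u,z)-C\delta^3$.*

(b) *Each $(u,z)\ge0$ with $\|(u,z)\|\le2\delta$ extends to a point $X\in B$ with $F(X)\le G^*+\frac\rho2E(u,z)+C\delta^3$.*

(c) *For given $n$ and $\delta$, the function $\Gamma$ depends on $E$ only through $E_0$. It is $C$-Lipschitz on $[\theta_0,\beta]$, and*
$$\Gamma(\theta_0)\le G^*-1/C,\qquad \Gamma(\beta)\ge G^*+1/C .$$

*Proof* Until $b$ is fixed below, all constants are independent of $b$. As in (3) and (4), on a ball of constant radius about the origin,
$$\big|F(X)-G^*-\tfrac\rho2\mathcal E(X)\big|\le C(\|X\|+\delta)^3.\tag{9}$$
For $\theta\in[\theta_0,\beta]$, the form $S_\theta$ vanishes on $\mathbb R\times\mathbb R_+^2$ only at the origin, so $S_\theta\ge\|\zeta\|^2/C$ there. By (7) and (9), there is a constant $R_0>0$ such that, for small $b$ and $\delta$,
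$$F(X)-G^*\ge\|X\|^2/C-C\delta^2\qquad(X\in B,\ \|X\|\le R_0).\tag{10}$$

The function $F^\circ$ is a lower semicontinuous function of the five numbers $\theta,\xi,u,v,\|z\|$, and it does not otherwise depend on $n$. By Lemma 3.2 (b) and (A1), $F^\circ(X)>G^*$ whenever $X\ne0$, and $\theta=\beta$ or $\xi\le0$. Compactness therefore gives constants $a\in(0,\xi^-]$ and $c_3>0$ such that $F^\circ\ge G^*+2c_3$ on each of the sets
$$\{X\in B:\|X\|\ge R_0,\ \xi\le a\}\ \ (\theta_0\le\theta\le\beta),\qquad \{X\in B:\xi\ge a\}\ \ (\theta=\beta).\tag{11}$$
Decrease $c_3$ so that $G_{\theta_0}(\zeta^-)\le G^*-2c_3$.

On $B$, wherever $p$ is finite, $|F-F^\circ|\le C(b+\delta)$. Fix $b\le1-\kappa/\rho$ so small that this is at most $c_3$ for all small $\delta$.

(a) If $\xi<a$, the first set in (11) shows that $\|X\|<R_0$. Then (10) gives $\|X\|\le C\delta$. Now use (9) and $\mathcal E\ge E$.

(b) Take $\xi=-(u+\ell(z))/\theta$ and $v=\beta\xi+A\delta$. Then $|\xi|\le4\delta/\theta_0$, so $v\ge0$ and $\|X\|\le C\delta$. Since $\mathcal E(X)=E(u,z)$, the claim follows from (9).

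(c) The two endpoint bounds follow from the point $(\zeta^-,0)$ and the second set in (11). The Lipschitz bound holds because $h(q(X))$ is $C$-Lipschitz in $\theta$ on $B$.

Finally, let $X\in B$ with $\xi\ge a$. Since $u+\ell(z)\ge\frac bn\|(u,z)\|$,
$$2s\,[q(X)-q(\xi,0,v,0)]\ge[\rho(1-b)-\kappa]\,\|(u,z)\|^2+\rho\Big(\frac{2\theta_0ab}n-\delta\Big)\|(u,z)\|\ge0$$
for $\delta\le1/(Cn)$. So the minimum defining $\Gamma$ is attained at a point with $(u,z)=0$, where $E=E_0$. □

We now encode a formula with $m\ge1$ Boolean variables and $m'$ clauses, each having at most three literals. Let $n=2m+m'+4$. The vector $z$ has two entries $z_j^+,z_j^-$ for each variable and one entry $z_i^0$ for each clause. The entries $z_j^+$ and $z_j^-$ belong to the positive and the negative literal of variable $j$. Put
$$g=\frac b{20},\qquad \delta_j=\Big(\frac g4\Big)^j\delta,\qquad \eta=\frac{g\,\delta_m}{3m'+3},\qquad \sigma=\frac\eta8 .$$
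Define the affine functions
$$\Lambda_1=g(u-\delta),\qquad \Lambda_{j+1}=g(z_j^++z_j^--\delta_j),\qquad \Lambda_i^0=\eta\Big(\sum_{\text{literals of clause }i}\frac{z_j^\pm}{\delta_j}-\frac12\Big),$$
and set
$$E=\sum_{j=1}^m\big[(z_j^+-z_j^--\Lambda_j)^2+2z_j^+z_j^-\big]+\Lambda_{m+1}^2+\sum_{i=1}^{m'}(z_i^0-\Lambda_i^0)^2.\tag{12}$$
The *assignment of $z$* makes variable $j$ true exactly when $z_j^+>z_j^-$.

**Lemma 4.3** *The polynomial* (12) *is admissible, and $g^2\delta^2\le E_0\le4g^2\delta^2$. Moreover:*

(a) *Every satisfying assignment is the assignment of some $(u,z)\ge0$ with $\|(u,z)\|\le2\delta$ and $E(u,z)=0$.*

(b) *If $(u,z)\ge0$ and $E(u,z)\le\sigma^2$, then $z_j^+\ne z_j^-$ for all $j$, and the assignment of $z$ satisfies the formula.*

*Proof* Collect all the $\Lambda_j$ and $\Lambda_i^0$ in a vector $\Lambda$. Expanding (12) gives
$$E=\|z\|^2-2\langle Jz,\Lambda\rangle+\|\Lambda\|^2,$$
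where $Jz$ has entries $z_j^+-z_j^-$, $0$ and $z_i^0$. Thus $\|J\|\le\sqrt2$.

The linear part of $(\Lambda_j)_j$ has norm $\sqrt2g$. The linear part of $(\Lambda_i^0)_i$ has norm at most $3\sqrt{m'}\,\eta/\delta_m\le g$. So the linear part of $\Lambda$ has norm at most $2g$. Its constant part has norm between $g\delta$ and $2g\delta$. Hence $E_2$ and $E_1$ have norms at most $10g\le b$ and $14g\delta\le\delta$, and $E_0$ lies in the stated range.

(a) Let $\epsilon_j=1$ or $-1$ according as variable $j$ is true or false. Define numbers backwards by
$$\Lambda_{m+1}=0,\qquad \Lambda_j=\epsilon_j(\delta_j+\Lambda_{j+1}/g).$$
By induction, $\frac12\delta_j\le\epsilon_j\Lambda_j\le\frac32\delta_j$. Put $z_j^\pm=(\Lambda_j)_\pm$ and $u=\delta+\Lambda_1/g$. Then the affine functions $\Lambda_j$ take exactly these values, and $\frac58\delta\le u\le\frac{11}8\delta$. Each clause has a true literal, so $0\le\Lambda_i^0\le4\eta$. With $z_i^0=\Lambda_i^0$ we get $E=0$ and $\|(u,z)\|\le2\delta$.

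(b) The $j$th bracket in (12) equals
$$\big(z_j^+-(\Lambda_j)_+\big)^2+\big(z_j^--(\Lambda_j)_-\big)^2+2z_j^+(\Lambda_j)_-+2z_j^-(\Lambda_j)_+ .$$
Therefore $|z_j^\pm-(\Lambda_j)_\pm|\le\sigma$, which implies
$$\big||\Lambda_j|-\delta_j-\Lambda_{j+1}/g\big|\le2\sigma .$$
Also $|\Lambda_{m+1}|\le\sigma\le\frac32\delta_{m+1}$. Since $2\sigma\le\delta_j/8$ for $j\le m$, backward induction gives $\frac12\delta_j\le|\Lambda_j|\le\frac32\delta_j$.

So one of $z_j^\pm$ is at least $\frac12\delta_j-\sigma>\sigma$, and the other is at most $\sigma$. If clause $i$ were false under the assignment of $z$, then
$$\Lambda_i^0\le\eta(3\sigma/\delta_m-\tfrac12)\le-2\sigma .$$
This would force $E\ge4\sigma^2$, a contradiction. □

We can now prove both halves of the dichotomy.

**Proposition 4.4** *Suppose that* (A1) *and* (A2) *hold and $\omega L\le\lambda\nu$. Then $\mathcal F$ is strictly convex on its domain for all $0\preceq M\preceq LI$ and $y>0$.*

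*Proof* The function $K(r)=H(r)+\frac\omega2r^2$ is even and convex, so $K(\|M^{1/2}x\|)$ is convex. In the decomposition
$$\mathcal F(x)=K(\|M^{1/2}x\|)+\Big[\frac\kappa2\|x-y\|^2-\frac\omega2x^TMx\Big]+\lambda\mu\sum_iy_i^2\varphi(x_i/y_i),$$
the bracket is convex and the last sum is strictly convex. □

**Proposition 4.5** *Suppose that* (A1)–(A3) *hold and $\omega L>\lambda\nu$. Consider problem* (2) *with rational input $0\prec M\preceq LI$ and $y>0$.*

(a) *There is a constant $a_0>0$ such that finding a point within distance $a_0$ of the set of global minimizers is NP-hard under polynomial-time Turing reductions.*

(b) *Unless* P = NP, *no algorithm finds $x\ge0$ with $\mathcal F(x)\le\mathcal F^*+\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Under ETH, there is a constant $\chi>0$ such that no deterministic algorithm does so in time $\varepsilon^{-\chi}$ times a polynomial in the input size.*

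(c) *For each $n\ge6$, some instance in $\mathbb R^n$ has at least $2^{\lfloor n/2\rfloor-2}$ local minimizers.*

*Proof* Given a formula, take $\delta=2^{-Nn}$, where $N$ is a large integer constant. Let $C$ exceed by at least $1$ the constants of Lemmas 4.1 and 4.2, and put
$$e=C\delta^3,\qquad \Delta=\rho\sigma^2/2 .$$
The ratio $\sigma/\delta$ is independent of $\delta$ and is at least $2^{-O(n)}$. So we can choose $N$ such that both lemmas apply and
$$e\le\Delta/20,\qquad \Delta\le\rho\delta^2/2,\qquad \rho\delta^2<\min\{c_0,1/C\},\qquad C\delta\le a/10 .$$
For rational $\theta$ with $O(n)$ bits, the instance (8) can be written down in polynomial time.

Lemmas 4.1 and 4.2 give two facts for every admissible $E$.

**(P1)** For each $(u,z)\ge0$ with $\|(u,z)\|\le2\delta$, there is $x$ with $z$-part $z+(\iota,\dots,\iota)$ and $\mathcal F(x)\le G^*+\frac\rho2E(u,z)+e$. Also $\mathcal F^*\le\Gamma(\theta)+e$.

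**(P2)** Every $x$ with $\mathcal F(x)\le G^*+\frac34\rho\delta^2$ is of one of two types:
$$\begin{aligned}
&\textit{near:}&&\xi\le a/10\quad\text{and}\quad\mathcal F(x)\ge G^*+\tfrac\rho2E(u,z)-e;\\
&\textit{far:}&&\xi\ge a\quad\text{and}\quad\mathcal F(x)\ge\Gamma(\theta)-e.
\end{aligned}$$

Taking $(u,z)=0$ in (P1) shows that (P2) applies to every global minimizer.

(a) Put $a_0=a/4$. Given a point within distance $a_0$ of a global minimizer, we can tell whether that minimizer is near or far by comparing the coordinate $x_1$ with a fixed rational number. We call this type the *answer* of the oracle.

We first adjust $\theta$ on a reference instance. Let $E_0$ be the constant term of (12), and define
$$E^{\rm ref}(u,z)=\|z\|^2-2dz_1^++E_0,\qquad d=(E_0-\sigma^2/2)^{1/2}\le2g\delta .$$
This polynomial is admissible. Its minimum is $\sigma^2/2$, attained at a non-negative point of norm $d$. By Lemma 4.2 (c), it has the same function $\Gamma$ as (12). For the reference instance, (P1) and (P2) yield
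$$\begin{aligned}
\text{answer near}&\ \Longrightarrow\ \Gamma(\theta)\ge G^*+\Delta/2-2e,\\
\text{answer far}&\ \Longrightarrow\ \Gamma(\theta)\le G^*+\Delta/2+2e.
\end{aligned}$$
By Lemma 4.2 (c), the answer is therefore far at $\theta_0$ and near at $\beta$.

With $O(n)$ bisection steps we find $\theta'$ with answer far and $\theta''$ with answer near, such that $|\theta''-\theta'|\le\delta^3$. Since $\Gamma$ is $C$-Lipschitz,
$$|\Gamma(\theta'')-G^*-\Delta/2|\le3e .$$

Now query the instance built from (12) with $\theta=\theta''$.

- If the formula is satisfiable, then $\mathcal F^*\le G^*+e$ by Lemma 4.3 (a). Far points have value at least $G^*+\Delta/2-4e>G^*+e$. So the answer is near.
- If the formula is unsatisfiable, then near points have value at least $G^*+\Delta-e$ by Lemma 4.3 (b). But $\mathcal F^*\le G^*+\Delta/2+4e<G^*+\Delta-e$. So the answer is far.

Thus $O(n)$ oracle calls decide 3SAT.

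(b) Use (12) with $\theta=\beta$, and let $\varepsilon=\delta^3=2^{-3Nn}$. Since $\Gamma(\beta)\ge G^*+1/C$, no point with $\mathcal F(x)\le G^*+2e$ is far. Hence (P2) gives
$$\mathcal F(x)\le G^*+2e\ \Longrightarrow\ \tfrac\rho2E(u,z)\le3e\le\Delta\ \Longrightarrow\ E(u,z)\le\sigma^2.\tag{13}$$
If the formula is satisfiable, then $\mathcal F^*\le G^*+e$, so (13) applies to every $\varepsilon$-optimal point. By Lemma 4.3 (b), the assignment of such a point satisfies the formula, and this can be checked directly. Both claims follow, because $n=O(m+m')$ and the input size is polynomial in $n$.

(c) Take $m=\lfloor n/2\rfloor-2$ and $\theta=\beta$. Use no clause if $n$ is even, and one tautological clause if $n$ is odd. All $2^m$ assignments are then satisfying.

By (13) and Lemma 4.3 (b), no difference $z_j^+-z_j^-$ vanishes on the compact set $\{\mathcal F\le G^*+2e\}$. The signs of these differences split the set into $2^m$ disjoint compact pieces. Each piece is nonempty by (P1) and Lemma 4.3 (a). A minimizer of $\mathcal F$ over a piece is a local minimizer of (2), since a nearby point either lies in the same piece or has value above $G^*+2e$. □

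Inexact proximal methods commonly allow an absolute or a relative error in the iterate [11]. Neither relaxation removes the difficulty.

**Corollary 4.6** *Under the assumptions of Proposition 4.5, there is a constant $a_1>0$ for which the following task is NP-hard under Turing reductions: find $\hat x$ such that*
$$\|\hat x-x^+\|\le a_1\max\{1,\|\hat x-y\|\}$$
*for some global minimizer $x^+$ of* (2).

*Proof* On the instances used above, $\|x^+-y\|\le C$ by Lemma 4.1 (b). For $a_1\le\frac12$, the condition therefore implies $\|\hat x-x^+\|\le2a_1C$. Take $a_1\le a_0/(2C)$. □

The form of Proposition 4.5 (b) is the natural one, as the standard level-grid argument shows (compare [13]). For $j=1,\dots,\lceil(f(y)-h(0))/\varepsilon\rceil$, minimize $d_\phi(\cdot,y)$ over the convex set $\{x\ge0:f(x)\le h(0)+j\varepsilon\}$. A global minimizer $x^+$ satisfies $f(x^+)\le f(y)$, so one of these levels lies in $[f(x^+),f(x^+)+\varepsilon]$. The solution for that level is $\varepsilon$-optimal. On our instances $f(y)\le C$, so $O(1/\varepsilon)$ convex programs suffice.

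## 5 Test problems

Table 1 applies the results to Experiments A–D of [9]. It uses the identity $H''(r)=h'(t)+2th''(t)$ with $t=r^2/2$. In Experiments A, B and C, the minimum of $H''$ is attained at $t=1$, $t=3$ and $t^2=5/3$, where it equals $-1/4$, $-1/8$ and $7/16$, respectively.

**Table 1** Worst-case behavior of the subproblem under (A2) and (A3)

| Experiment | $h(t)$ | $H''$ | $\omega$ | Strictly convex | NP-hard |
|---|---|---|---|---|---|
| A | $-\frac1{1+t}$ | $\frac{1-3t}{(1+t)^3}$ | $1/4$ | $L\le4\lambda\nu$ | $L>4\lambda\nu$ |
| B | $\ln(1+t)$ | $\frac{1-t}{(1+t)^2}$ | $1/8$ | $L\le8\lambda\nu$ | $L>8\lambda\nu$ |
| C | $\arctan t+t+2$ | $1+\frac{1-3t^2}{(1+t^2)^2}$ | $0$ | all $L$ | – |
| D | $t-\cos t$ | $1+\sin t+2t\cos t$ | $+\infty$ | – | all $L$ |

The objective of Experiment C is in fact convex. For IPM, where $\nu=0$, the other three families are hard for every fixed $\lambda$ and $L$. For Experiment D, the same is true of RIPM, however large $\lambda$ is. The RIPM runs in [9] use $\lambda=10^{-4}$ and $\nu=2$. With these values, hardness begins at $L>8\times10^{-4}$ in Experiment A and at $L>1.6\times10^{-3}$ in Experiment B.

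Global minimization of (2) cannot simply be replaced by local minimization. Propositions 4.4 (b) and 4.5 (b) of [9] assert convergence to a solution when $\lambda_k\to0$, and this fails for local minimizers. To see this, take Experiment D with $n=1$ and $M=1$, so that $f'(x_*)=0$ at $x_*=\sqrt{3\pi}$. If $y>x_*$, then
$$\mathcal F'(x_*)=\lambda y\,\phi'(x_*/y)<0 .$$
So (2) has a local minimizer larger than $x_*$. A sequence of local minimizers can therefore stay above $x_*$ for any choice of $\lambda_k$, although the solution is $0$.

## 6 Conclusions

For objectives $h(\frac12x^TMx)$ with $0\prec M\preceq LI$, and under (A1)–(A3), the inequality $\omega L\le\lambda\nu$ marks the exact extent of the convexifying effect of the proximal term. When it holds, the subproblem is strictly convex. When it fails, the subproblem can have exponentially many local minimizers, and its solution is NP-hard to approximate within a constant distance. The threshold involves neither $\varphi$ nor $\mu$, so no choice among these kernels can move it.

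The lower bounds are worst-case statements. The hard instances use a matrix with one exponentially small eigenvalue and a starting point with entries as large as $2^{O(n)}$ and as small as $2^{-O(n)}$. They do not contradict the good results reported in [9] for random matrices and starting points in $[1,2]^n$. We have not determined the complexity for such well-scaled starting points. Nor have we treated the kernels outside $\Phi_1$ that [9] also allows in RIPM.
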